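\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Scale-Invariant First-Order Iteration Function that Approaches\\ the Conjugate Gradient Convergence Factor from Every Starting Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H$ be symmetric positive semidefinite. Kalantari's iteration functions $F_t$ compute a new residual from the current residual $r$ and its moments $r^TH^jr$. They are invariant under scaling, and use no earlier iterates, counter, randomness or eigenvalue bounds. We ask whether a function of this kind, of bounded order, can have the worst-case convergence factor of the Conjugate Gradient method (CG).

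A continuous one cannot: on every matrix, $F_t$ is optimal among continuous iteration functions of order $t$. Our main result is that continuity is the only obstruction. We give a piecewise analytic function of order one, $G(r)=r-\alpha(r)Hr$, where $\alpha$ depends only on the ratios of the moments with $j\le6$. In exact arithmetic, $G$ decreases $\Vert r\Vert$ at every step. From every $r_0$ in the range of $H$, it reduces the residual by a factor $\varepsilon$ within
\[
(1+o(1))\frac{\sqrt\kappa}{2}\ln\frac1\varepsilon+O\big(\Lambda\sqrt\kappa\,\ln^{17}\kappa\big)
\]
steps as $\kappa\to\infty$. Here $\kappa$ is the ratio of the extreme eigenvalues present in $r_0$, and $\Lambda$ is the logarithm of the reciprocal of the product of their weights. For a random direction in $\mathbb R^m$, $\Lambda=O(\ln m\kappa)$ with high probability. The leading constant is that of CG and cannot be improved. Applied to the normal equation, $G$ converges to the minimum-norm least-squares solution of any real linear system.
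\end{abstract}

\section{Introduction}

This article concerns the speed of the simplest iterative methods for a real linear system $Ax=b$, namely those that apply one fixed function to the residual over and over. The matrix $A$ may be rectangular and of any rank. As in Kalantari \cite{Kal}, we work with an $m\times m$ symmetric positive semidefinite (PSD) matrix $H$, which may be $AA^T$, $A^TA$, or $A$ itself when $A$ is PSD. Residuals lie in the range of $H$. We write $\kappa^+$ for the ratio of the largest to the smallest positive eigenvalue of $H$, and $\phi_j(r)=r^TH^jr$ for the {\it moments} of $r$. Arithmetic is exact throughout.

\begin{definition}\label{def:if}
An {\it iteration function of order $t$} is a map $F(r)=p_r(H)r$ on the nonzero vectors in the range of $H$. Here $p_r$ is a real polynomial of degree at most $t$ with $p_r(0)=1$, which depends on $r$ only through the ratios $\phi_j(r)/\phi_0(r)$. We set $F(0)=0$, and call $F$ {\it continuous} if $r\mapsto F(r)$ is continuous at every $r\ne0$. Its {\it convergence factor} is
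\[
\rho(F,H)=\sup_{r_0}\ \limsup_{k\to\infty}\Vert F^{\circ k}(r_0)\Vert^{1/k}.
\]
\end{definition}

The {\it Centering Triangle Algorithm} (CTA) of \cite{Kal} uses the functions $F_t$ for which $p_r$ minimizes $\Vert p_r(H)r\Vert$. In particular, $F_1(r)=r-(\phi_1/\phi_2)Hr$. Iterating $F_t$ is the minimal residual method restarted every $t$ steps. Kalantari proves an iteration bound $O(\kappa^+t^{-1}\ln\varepsilon^{-1})$ and asks for the tight one. He also reports experiments in which a cycle of $F_1,\dots,F_5$ competes with CG. The classical factors of $F_1$ and CG are
\[
\frac{\kappa^+-1}{\kappa^++1}\qquad\text{and}\qquad\frac{\sqrt{\kappa^+}-1}{\sqrt{\kappa^+}+1}.
\]
Behind that work lies the question of whether any iteration function of bounded order can close this gap.

The orbits of $F_t$ have been studied, in an equivalent inner product, since Akaike \cite{Aka} and Forsythe \cite{For}. See \cite{PWZ} for their rates and \cite{CST} for the resolution of Forsythe's conjecture. Greenbaum \cite{Gre} showed that the min-max polynomial bound for $t$ Krylov steps is attained.

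Steps $r\mapsto r-\alpha Hr$ can be much faster if the lengths $\alpha$ come from an outside source. Young \cite{You} takes them from the roots of a Chebyshev polynomial. Pronzato and Zhigljavsky \cite{PZ} generate them by an auxiliary dynamical system with an arcsine invariant density, and approach the CG factor. Zhigljavsky, Pronzato and Bukina \cite{ZPB} and Gonzaga \cite{Gon} combine such sequences with running estimates of the extreme eigenvalues. Kalousek \cite{Klk} and Altschuler and Parrilo \cite{AP} draw the steps at random. These methods need a counter, stored estimates or random numbers, so they are not iteration functions. Relaxed versions of the exact line search are observed to be fast and often chaotic \cite{RS,HPWZ,DA,CKRS}. The worst-case bounds we know for them are still linear in $\kappa^+$. For stationary {\it linear} methods, lower bounds on what can be done without memory appear in \cite{ASS}.

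\subsection{Summary of Results}

Section \ref{sec2} shows, by a short fixed point argument, that no continuous iteration function of order $t$ has a smaller convergence factor than $F_t$, on any matrix. For order one, the factor $(\kappa^+-1)/(\kappa^++1)$ therefore cannot be improved continuously.

Section \ref{sec3} defines a discontinuous iteration function $G$ of order one. The skewness of the spectral measure of $r$ determines an angle, the {\it phase}. When two eigenvalues are present, $F_1$ reflects the phase, which causes the familiar zigzag. The function $G$ reflects it and also turns it slightly. When a turn would not work as predicted, $G$ resets the phase. The orbit then sweeps through arcsine distributed steps on its own.

Section \ref{sec4} proves the main result, Theorem \ref{thm:main}. This is a nonasymptotic bound for every $H$ and every initial residual in its range. The weights of the extreme eigenvalues in that residual enter only through an additive start-up term. In particular,
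\[
\rho(G,H)\le\Big(\frac{\sqrt{\kappa^+}-1}{\sqrt{\kappa^+}+1}\Big)^{1-O(\ln\ell/\ell)},\qquad \ell=\ell_0+\ln\kappa^+,
\]
where $\ell_0$ is a sufficiently large constant in the definition of $G$. The exponent tends to one as $\kappa^+\to\infty$, and also uniformly in $H$ as $\ell_0\to\infty$. Subsection \ref{sec45} applies the theorem to general linear systems.

Several ingredients are borrowed. Viewing the iteration as a map on probability measures is due to Akaike \cite{Aka}. Choosing a step from a two-dimensional model is familiar from Yuan \cite{Yua}. The role of the arcsine law is that of \cite{You,PZ,Klk,AP}. What is new is that the direction of the residual can generate these steps and estimate the condition number, and that it falls into this regime from every starting point.

\section{Continuous Iteration Functions: Optimality of the CTA Family}\label{sec2}

Let $\lambda_1,\dots,\lambda_d$ be the distinct positive eigenvalues of $H$, and put
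\[
\rho_t(H)=\min\big\{\max_i|p(\lambda_i)|:\ \deg p\le t,\ p(0)=1\big\}.
\]

\begin{theorem}\label{thm:barrier}
Every continuous iteration function $F$ of order $t$ satisfies $\rho(F,H)\ge\rho_t(H)$. Equality holds for $F=F_t$.
\end{theorem}

\begin{proof}
We adapt the standard fixed point proof of the Perron--Frobenius theorem. Choose a unit eigenvector $e_i$ for each $\lambda_i$. For $w$ in the unit simplex of $\mathbb R^d$, let $r(w)=\sum_i\sqrt{w_i}\,e_i$ and
\[
W_i(w)=\big(e_i^TF(r(w))\big)^2=p_{r(w)}(\lambda_i)^2w_i .
\]
The map $W$ is continuous. For $\delta>0$, apply Brouwer's theorem to $w\mapsto W(w)+\delta\mathbf 1$, normalized to have sum one. This gives $w$ and $c>0$ with $W(w)+\delta\mathbf 1=cw$. Then $w_i>0$ and $c>p_{r(w)}(\lambda_i)^2$ for all $i$, so $c\ge\rho_t(H)^2$.

Letting $\delta\to0$ along a subsequence gives $W(w)=cw$ with $c\ge\rho_t(H)^2$. We may assume $c>0$, since otherwise there is nothing to prove. The moments of $F(r(w))$ are then $c$ times those of $r(w)$. Hence the same polynomial is used at every step, and $\Vert F^{\circ k}(r(w))\Vert=c^{k/2}$.

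By definition, $\Vert F_t(r)\Vert\le\rho_t(H)\Vert r\Vert$, so it remains to see that $F_t$ is continuous. This is clear where $Hr,\dots,H^tr$ are independent. Elsewhere $F_t(r)=0$, and $\Vert F_t(r')\Vert\le\Vert p_r(H)r'\Vert\to0$ as $r'\to r$.
\end{proof}

\begin{remark}
Over matrices with a given $\kappa^+$, the maximum of $\rho_t(H)$ is $1/T_t\big(\frac{\kappa^++1}{\kappa^+-1}\big)$, where $T_t$ is the Chebyshev polynomial. So for $t\le\sqrt{\kappa^+}$ and large $\kappa^+$, the worst-case iteration count of $F_t$ is $\Theta(\kappa^+t^{-2}\ln\varepsilon^{-1})$. For $F_t$ itself this is essentially known \cite{For,Gre,PWZ}. The theorem adds that no other continuous choice of coefficients does better, even one that uses full knowledge of $H$.
\end{remark}

\section{The First-Order Iteration Function $G$}\label{sec3}

\subsection{The Geometry of a Step}

Let $r^{(\lambda)}$ be the component of $r$ in the eigenspace of $\lambda$. Let $\nu$ be the probability measure with mass $\lambda\Vert r^{(\lambda)}\Vert^2/\phi_1$ at $\lambda$. Then $\int\lambda^j\,d\nu=\phi_{j+1}/\phi_1$ for $j\ge-1$. The step $r\mapsto r-Hr/\theta$, with {\it root} $\theta$, replaces $\nu$ by
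\begin{equation}\label{eq:step}
(\lambda-\theta)^2\nu/Z,\qquad Z=\int(\lambda-\theta)^2\,d\nu .
\end{equation}

Suppose $r$ is not an eigenvector. Let $a$, $\sigma^2$ and $m_3$ be the mean, variance and third central moment of $\nu$. Define the {\it phase} $u=u(r)\in(0,\pi)$, the number $g$ and the {\it nodes} $\xi<\zeta$ by
\[
\cot u=\frac{m_3}{2\sigma^3},\qquad g=\frac{2\sigma}{\sin u},\qquad \xi=a-g\sin^2\frac u2,\qquad\zeta=\xi+g .
\]
Also put $v=\min\{u,\pi-u\}$. The measure
\[
\overline\nu=\cos^2(u/2)\,\delta_\xi+\sin^2(u/2)\,\delta_\zeta
\]
has the same moments as $\nu$ up to degree three, so it is the two-point Gauss rule of $\nu$. Consequently $(\lambda-\xi)(\lambda-\zeta)$ is the monic quadratic of least norm in $L^2(\nu)$. Also, $\xi$ and $\zeta$ are the minimum and maximum of $\int\lambda p^2d\nu/\int p^2d\nu$ over nonzero $p$ of degree at most one. We call $\xi$ the {\it heavy node} if $u\le\pi/2$, and $\zeta$ the heavy node otherwise.

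Given a {\it target} $u^+\in(0,\pi)$, define
\begin{equation}\label{eq:root}
S(r,u^+)=r-\frac{Hr}{\theta},\qquad \theta=\xi+g\,\frac{\sin(u/2)\cos(u^+/2)}{\sin((u+u^+)/2)}\in(\xi,\zeta).
\end{equation}
This root satisfies
\begin{equation}\label{eq:model}
\cos^2\frac{u^+}2=\frac{(\theta-\xi)^2}{Z}\cos^2\frac u2,\qquad
\sin^2\frac{u^+}2=\frac{(\zeta-\theta)^2}{Z}\sin^2\frac u2 .
\end{equation}
Thus (\ref{eq:step}) sends $\overline\nu$ to the measure $\overline\nu^+$ with the same nodes and phase $u^+$. The true new measure has the same mean as $\overline\nu^+$, because that mean involves only moments of degree at most three. Its phase may differ from $u^+$.

\begin{example}
The target $u^+=\pi-u$ gives $\theta=a$, which is the step $F_1$. If only two eigenvalues are present in $r$, then $\nu=\overline\nu$, and under $F_1$ the phase alternates between $u$ and $\pi-u$. The worst case of $F_1$ is $u=\pi/2$.
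\end{example}

Finally, we need an estimate of the condition number. Put
\begin{equation}\label{eq:omega}
\omega=\frac{(\lambda-\zeta)^2\,\nu}{g^2\cos^2(u/2)},\qquad \widehat\kappa=\widehat\kappa(r)=\zeta\int\lambda^{-1}d\omega .
\end{equation}
Here $\omega$ is a probability measure with mean $\xi$ and harmonic mean $\zeta/\widehat\kappa$.

\subsection{Definition and First Properties}

Throughout, $C$, $c$ and the constants in $O(\cdot)$ are positive absolute constants. They do not depend on the number $\ell_0$, which is fixed and larger than a suitable absolute constant. For a residual $r$, put
\[
\ell=\ell_0+\ln\widehat\kappa,\qquad s=\ell^{12}\sqrt{\widehat\kappa},\qquad
h=\frac1s\Big(\frac{\pi}{2v}\Big)^{1/\ell^2},\qquad\tau=\frac{\ell^5}{(sv)^2}.
\]

\begin{definition}\label{def:G}
If $r$ is an eigenvector, let $G(r)=F_1(r)=0$. Otherwise let $u^+=\pi-u+h$ if $u\le\pi/2$, and $u^+=\pi-u-h$ if $u>\pi/2$. Writing $r^+=S(r,u^+)$, test in order
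\[
\text{(T1)}\ \ v\ge\ell^{11}/s,\qquad
\text{(T2)}\ \ |u(r^+)-u^+|\le\tau v,\qquad
\text{(T3)}\ \ \widehat\kappa(r^+)\ge\widehat\kappa(r)/2 .
\]
If all three hold, then $G(r)=r^+$ and the step is a {\it turn}. Otherwise $G(r)=S(r,\pi/2)$ and the step is a {\it reset}.
\end{definition}

The quantities $u$, $\xi$, $\zeta$ and $\widehat\kappa$ depend on the ratios of $\phi_0,\dots,\phi_4$. The tests also use $\phi_5$ and $\phi_6$. So $G$ is an iteration function of order one. It is also unchanged when $H$ is multiplied by a positive number.

From now on, fix $r_0\ne0$ in the range of $H$, not an eigenvector. Let $\mu<L$ be the extreme points of the support of its measure, and set
\[
\kappa=L/\mu,\qquad \ell_*=\ell_0+\ln\kappa,\qquad s_*=\ell_*^{12}\sqrt\kappa .
\]
Step $k$ takes $r_k$ to $r_{k+1}=G(r_k)$. A subscript $k$ refers to $r_k$ or to this step, and $u_k^+$ is the target actually used. Since $\mu\le\xi<\theta<\zeta\le L$, every $\nu_k$ has atoms at $\mu$ and $L$. A {\it run} is a maximal sequence of consecutive turns. A {\it cycle} is a reset together with the run, possibly empty, that follows it.

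\begin{lemma}\label{lem:basic} Along the orbit the following hold.

(i) $\mu\le\zeta/\widehat\kappa\le\xi$. Hence $1\le\widehat\kappa\le\kappa$, $\ell\le\ell_*$ and $s\le s_*$.

(ii) At a turn, $1\le sh\le1+2/\ell$, $h\le2\ell^{-11}v$ and $\tau\le\ell^{-17}$. The heavy node changes sides, and $v$ decreases by $(1+O(\ell^{-6}))h$. The distance from $\theta$ to the heavy node is $(1+O(\ell^{-11}))g\sin^2(v/2)$.

(iii) At a reset, the distance from $\theta$ to each node is at least $g\sin^2(v/2)$.

(iv) A run has fewer than $1.8s_*$ turns, and $\Vert r_{k+1}\Vert<\Vert r_k\Vert$ for all $k$.
\end{lemma}

\begin{proof}
(i): The harmonic mean of $\omega$ lies between $\mu$ and its mean.

(ii): By (T1), $sv\ge\ell^{11}$ and $\ln(\pi/2v)\le\ell$. This gives the three inequalities, and also $\tau v\le\ell^{-6}h$. Now apply (T2). By (\ref{eq:root}) and symmetry, the distance in question is $g\sin(v/2)\sin((v-h)/2)/\cos(h/2)$. Note that this is at most $g/2$.

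(iii): The distance to the heavy node is $g\sin(v/2)/(\sin(v/2)+\cos(v/2))$. It lies between $g\sin^2(v/2)$ and $g/2$.

(iv): Each turn decreases $v\le\pi/2$ by at least $0.9/s_*$. The norm decreases exactly when $\theta>a/2$. If $u\le\pi/2$, then (ii) and (iii) give $\theta-\xi>(a-\xi)/2$. If $u>\pi/2$, then $\theta\ge(\xi+\zeta)/2>a/2$.
\end{proof}

\section{Convergence Properties of $G$}\label{sec4}

We first show that the roots of a regular run damp the interior of the spectrum, wherever the run stops. We then introduce a bounded potential that gains whenever the nodes differ from $\mu$ and $L$. While the gain is small, runs are regular and soon cannot be interrupted. Since the potential is bounded, this is the case most of the time.

\subsection{An Auxiliary Lemma on Polynomials}

In this subsection $\ell\ge\ell_0$ and $s$ are fixed numbers with $s\ge\ell^{12}$ and $\ln s\le\ell$. Put
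\[
\delta=\ell^{-2},\qquad\beta=\ell^{-9/2},\qquad h(v)=s^{-1}(\pi/2v)^\delta,\qquad D(v)=\frac1{2h(v)} .
\]

\begin{definition}\label{def:sweep}
Let $n\ge0$ and $\pi/2\ge v_0>\dots>v_n\ge\ell^{11}/(4s)$, where $v_0\ge\pi/2-\beta$ and each $v_j-v_{j+1}$ is within a factor $1\pm\beta$ of $h(v_j)$. A {\it sweep ending at $v_n$} is a sequence $z_0,\dots,z_{n-1}\in(0,1)$ in which, alternately, $z_j$ or $1-z_j$ is within a factor $1\pm\beta$ of $\sin^2(v_j/2)$. It may include one further term $z_n$ with $\min\{z_n,1-z_n\}\ge(1-\beta)\sin^2(v_n/2)$.
\end{definition}

A sweep has at most $2s$ terms, and the reflection $z\mapsto1-z$ takes sweeps to sweeps. The function $D$ is increasing. On $[v_n,\pi/2]$ we have
\begin{equation}\label{eq:density}
D(v)=\big(1+O(1/\ell)\big)\frac s2,\qquad \int_{v_{j+2}}^{v_j}D(v)\,dv=1+O(\beta).
\end{equation}

\begin{lemma}\label{lem:sweep}
Let $P(z)=\prod_j(1-z/z_j)$ be the product over a sweep with $n'$ terms, and let $0\le z\le1/2$. Then
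\begin{align}
\ln|P(z)|&\le-c\,\delta n'z,\label{eq:sw1}\\
\ln|P(z)|&\le-c\,\delta s\min\{z/v_n,\sqrt z\}\qquad\text{if } v_n\le1.4.\label{eq:sw2}
\end{align}
\end{lemma}

\begin{proof}
Assume $z>0$. Let $p=2\lfloor n/2\rfloor$, so that $v_n\le v_p\le(1+\beta)v_n$. Group the first $p$ factors in consecutive pairs, and let $\Sigma$ be the logarithm of the modulus of their product. Put
\[
y=4z(1-z),\qquad q(v)=y/\sin^2v .
\]
With $b=\sin^2(v/2)$ we have $(1-z/b)(1-z/(1-b))=1-q(v)$, and $z/b\le2q(v)$. For any $v\in[v_{j+2},v_j]$, the roots $z_j,z_{j+1}$ equal $b$ and $1-b$, in some order, up to factors $1+O(\beta)$. Hence
\begin{equation}\label{eq:pair}
|(1-z/z_j)(1-z/z_{j+1})|\le|1-q(v)|+C\beta q(v).
\end{equation}

{\it Case 1: $q(v_p)\le3/2$.} The right side of (\ref{eq:pair}) is at most $e^{-q(v)/4}$ for every pair. Since $q\ge2z$, we get $\Sigma\le-cpz$. If $v_n\le1.4$, then (\ref{eq:density}) also gives
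\[
\Sigma\le-cs\int_{v_p}^{v_0}q(v)\,dv\le-csz/v_n .
\]

{\it Case 2: $q(v_p)>3/2$.} We show that $\Sigma\le-c\delta s\sqrt y$. Let
\[
f=\ln|1-q|,\qquad f_\beta=\ln(|1-q|+C\beta q).
\]
The classical identity $\int_0^{\pi/2}\ln|\sin^2v-y|\,dv=-\pi\ln2$ holds for all $y\in[0,1]$. It gives $\int_0^{\pi/2}f=0$.

Write $y=\sin^2v'$ with $v'\in(0,\pi/2]$. Then $|\sin^2v-y|\ge\sin^2(v-v')\ge c(v-v')^2$, so
\[
-f\le\ln\Big(1+\frac{Cy}{(v-v')^2}\Big),\qquad
0\le f_\beta-f\le\ln\Big(1+\frac{C\beta y}{(v-v')^2}\Big).
\]
Since $\int_{\mathbb R}\ln(1+b^2/v^2)\,dv=2\pi|b|$ and $\int f=0$, it follows that
\[
\int_0^{\pi/2}|f|\le C\sqrt y,\qquad \int_0^{\pi/2}(f_\beta-f)\le C\sqrt{\beta y}.
\]
The integral of the negative part of $f$ over $[v_0,\pi/2]$ is $O(\beta y)$ if $y\le1/2$, and $O(\beta\ln\beta^{-1})$ otherwise. In both cases it is $O(\sqrt{\beta y})$. Averaging the logarithm of (\ref{eq:pair}) against $D$ on each interval $[v_{j+2},v_j]$ therefore gives
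\begin{equation}\label{eq:sigma}
\Sigma\le\int_{v_p}^{v_0}(f_\beta+C\beta|f_\beta|)D\le\int_{v_p}^{\pi/2}fD+Cs\sqrt{\beta y}.
\end{equation}

Define $\widetilde v$ by $q(\widetilde v)=2$. The function $f$ is positive to the left of $\widetilde v$ and negative to the right. Hence $\int_{v_p}^{\pi/2}f\le0$, and $f(v)(D(v)-D(\widetilde v))\le0$ everywhere.

The interval $I=\{v:4/3\le q(v)\le3/2\}$ lies in $[v_p,\pi/2]$ and has length at least $c\sqrt y$. On $I$ we have $f\le-\ln2$ and $v/\widetilde v\ge\sin v/\sin\widetilde v\ge\sqrt{4/3}$. So $D(v)-D(\widetilde v)\ge c\delta s$ there, and
\[
\int_{v_p}^{\pi/2}fD\le\int_If(v)\big(D(v)-D(\widetilde v)\big)\,dv\le-c\delta s\sqrt y .
\]
Since $\sqrt\beta=\delta\ell^{-1/4}$, this absorbs the error in (\ref{eq:sigma}).

{\it The unpaired factors.} In both cases, $\Sigma$ satisfies (\ref{eq:sw2}), and satisfies (\ref{eq:sw1}) with $p$ in place of $n'$. At most two factors remain, and their roots satisfy $z_j\ge(1-\beta)\sin^2(v_n/2)$.

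If $z\le5z_j/4$, such a factor has modulus at most $\max\{1-z,1/4\}\le e^{-z}$. Otherwise $z_j<0.4$, which forces $v_n<1.4$, and also $z\ge cv_n^2$. The logarithm of the modulus of the factor is then at most $\ln(1/z_j)\le C\ell$. On the other hand,
\[
\delta s\min\{z/v_n,\sqrt z\}\ge c\delta sv_n\ge c\ell^9 .
\]
So (\ref{eq:sw2}) still holds, with a smaller $c$. It implies (\ref{eq:sw1}) because $n'\le2s$.
\end{proof}

\subsection{Relating the Extreme Weights of Consecutive Residuals}

We compare the true weights of $\mu$ and $L$ with the weights of the nodes. Put
\[
M^-=\frac{\nu(\{\mu\})}{\cos^2(u/2)},\qquad M^+=\frac{\nu(\{L\})}{\sin^2(u/2)},\qquad J=\tfrac12\ln(M^-M^+).
\]
We have $M^-\le\omega(\{\mu\})\le1$, and symmetrically $M^+\le1$. Therefore
\begin{equation}\label{eq:Jbound}
J_k\le0,\qquad J_0\ge-\Lambda,\qquad\text{where}\quad\Lambda=\ln\frac1{\nu_0(\{\mu\})\,\nu_0(\{L\})}\ge\ln4 .
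\end{equation}
Define the {\it gain} of a step by
\[
\gamma=\ln\frac{\theta-\mu}{\theta-\xi}+\ln\frac{L-\theta}{\zeta-\theta}.
\]
Both terms are nonnegative. By (\ref{eq:step}) and (\ref{eq:model}),
\begin{equation}\label{eq:M}
\frac{M^-_{k+1}}{M^-_k}=\Big(\frac{\theta_k-\mu}{\theta_k-\xi_k}\Big)^2\frac{\cos^2(u_k^+/2)}{\cos^2(u_{k+1}/2)},\qquad
\frac{M^+_{k+1}}{M^+_k}=\Big(\frac{L-\theta_k}{\zeta_k-\theta_k}\Big)^2\frac{\sin^2(u_k^+/2)}{\sin^2(u_{k+1}/2)} .
\end{equation}
Thus $J_{k+1}-J_k=\gamma_k+\ln(\sin u_k^+/\sin u_{k+1})$. Using (T2), we obtain
\begin{equation}\label{eq:J}
J_{k+1}-J_k=\begin{cases}\gamma_k+O(\tau_k)&\text{at a turn,}\\ \gamma_k-\ln\sin v_{k+1}&\text{at a reset.}\end{cases}
\end{equation}

\subsection{Intervals of Small Gain}

We will use Chebyshev's association inequality. It states that $\int f_1f_2\,d\omega\ge\int f_1\,d\omega\int f_2\,d\omega$ for a probability measure $\omega$ on the line and nonincreasing functions $f_1,f_2$.

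\begin{lemma}\label{lem:quiet}
Suppose step $i-1$ is a reset. Write $\ell=\ell_i$, $s=s_i$ and $\eta=\ell^{-5}$. Suppose that $i\le j\le i+10s$ and $\gamma_{i-1}+\dots+\gamma_j\le\eta$.

(i) $\widehat\kappa_k=(1+O(\eta))\widehat\kappa_i$ for $i\le k\le j$.

(ii) Cut the steps $i,\dots,j$ after each reset. In the coordinate $z=(\lambda-\mu)/(L-\mu)$, the roots in each piece form a sweep, whose angles are the $v_k$. If the piece has $n$ turns, the sum of $\tau_k$ over them is at most $C\ell^{-6}n/s$.

(iii) If $i+s\le k\le j$ and (T1) holds at $r_k$, then step $k$ is a turn.

(iv) If $j=\lfloor i+10s\rfloor$, then $\widehat\kappa_i=(1+O(\eta))\kappa$.
\end{lemma}

\begin{proof}
In parts (i)--(iii), nodes, roots and central moments are measured in the coordinate $z\in[0,1]$, except in the formula for $\widehat\kappa$. Phases and gains do not depend on this choice. The definition of the gain gives
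\begin{equation}\label{eq:nodes}
\xi_k\le\gamma_k\theta_k,\qquad1-\zeta_k\le\gamma_k\qquad(i-1\le k\le j).
\end{equation}
If step $k<j$ is a reset, then $a_{k+1}=(\xi_k+\zeta_k)/2$. Since $a=(\xi+\zeta-g\cos u)/2$ always holds, we get
\begin{equation}\label{eq:afterreset}
u_{k+1}=\pi/2+O(\gamma_k+\gamma_{k+1}).
\end{equation}

(i) and (ii): We use induction on $k$. Assume $\widehat\kappa_p$ is within a factor $1\pm\beta/10$ of $\widehat\kappa_i$ for $i\le p<k$. At the turns among these steps, $h_p$ is then within a factor $1\pm\beta/2$ of $h(v_p)$. By Lemma \ref{lem:basic}, (\ref{eq:nodes}) and (\ref{eq:afterreset}), the roots of steps $i,\dots,k-1$ form consecutive sweeps.

Consider one of them, with $n$ turns. If $n\le s/4$, then $v\ge1$ throughout, so $\sum\tau_p\le Cn\ell^5/s^2$. For any $n$, the values of $v$ are spaced at least $c/s$ apart and are at least $c\ell^{11}/s$, so $\sum\tau_p\le C\ell^{-6}$. Together these give $\sum\tau_p\le C\ell^{-6}n/s$.

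The sum of $\tau_p$ over all turns with $i\le p<k$ is therefore $O(\ell^{-6})$. By (\ref{eq:M}), (T2) and (\ref{eq:afterreset}),
\begin{equation}\label{eq:Mstable}
M_k^\pm=(1+O(\eta))M_i^\pm .
\end{equation}
Let $P_k(z)=\prod_{i\le p<k}(1-z/\theta_p)$. By (\ref{eq:step}),
\begin{equation}\label{eq:nuk}
\nu_k=\frac{\nu_k(\{0\})}{\nu_i(\{0\})}P_k^2\,\nu_i .
\end{equation}
Combining this with (\ref{eq:omega}), (\ref{eq:nodes}), (\ref{eq:Mstable}) and Lemma \ref{lem:sweep}, we obtain
\begin{equation}\label{eq:omegak}
\omega_k=(1+O(\eta))P_k^2\,\omega_i\quad\text{and}\quad P_k^2\le1\qquad\text{on }[0,1/2].
\end{equation}
The same holds at the earlier indices.

The mean of $\omega_k$ is $\xi_k\le\eta$, so $\omega_k((1/2,1])\le2\eta$. Since $\lambda^{-1}$ decreases in $z$, (\ref{eq:omegak}) gives
\[
\int\lambda^{-1}d\omega_k\le(1+O(\eta))\int_{[0,1/2]}\lambda^{-1}d\omega_k\le(1+O(\eta))\int\lambda^{-1}d\omega_i .
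\]

For the reverse inequality, let $\theta_p$ be the smallest root of $P_k$, and let $E=[0,\min\{\theta_p,1/2\}]$. Markov's inequality and (\ref{eq:nodes}) give $\omega_p(E)\ge1-2\eta$. By (\ref{eq:omegak}) at index $p$, $\omega_i(E)\ge1-O(\eta)$. By (\ref{eq:omegak}) at index $k$, the measure $\omega_k$ then has mass $O(\eta)$ on $[0,1/2]\setminus E$. Hence $\omega_k(E)\ge1-O(\eta)$, which means that $\int_EP_k^2\,d\omega_i\ge1-O(\eta)$.

Both $\lambda^{-1}$ and $P_k^2\mathbf 1_E$ are nonincreasing on $[0,1]$. The association inequality gives
\[
\int\lambda^{-1}d\omega_k\ge(1-O(\eta))\int_E\lambda^{-1}P_k^2\,d\omega_i\ge(1-O(\eta))\int\lambda^{-1}d\omega_i .
\]
In the original coordinate, $\zeta_k$ and $\zeta_i$ are both $(1+O(\eta))L$. Thus $\widehat\kappa_k=(1+O(\eta))\widehat\kappa_i$. Since $\eta=\beta\ell^{-1/2}$, this closes the induction and proves (i). The first two paragraphs of the argument now apply to all of the steps $i,\dots,j$, which proves (ii).

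(iii): Write $v=v_k$. We claim that
\[
\ln|P_k(z)|\le-c\delta s\min\{z/v,\sqrt z\}\qquad\text{on }[0,1/2].
\]
If $v\le1.4$, apply (\ref{eq:sw2}) to the current sweep and (\ref{eq:sw1}) to the earlier ones. If $v>1.4$, apply (\ref{eq:sw1}) to all of them and use $k-i\ge s$.

By (\ref{eq:afterreset}) and (\ref{eq:Mstable}), the constant factor in (\ref{eq:nuk}) is at most $3$. The same reasoning applies on $[1/2,1]$ after reflection. Maximizing $z^2P_k(z)^2$ on $[0,1/2]$ and using $\delta sv\ge1$, we obtain
\begin{equation}\label{eq:conc}
\int z^2(1-z)^2\,d\nu_k\le C\Delta v^4,\qquad\Delta=\frac1{(\delta sv)^2}=O(\tau_k/\ell).
\end{equation}

Now drop the subscript $k$, and let $\theta$, $u^+$ and $r^+$ belong to the proposed turn. Let $Q=(z-\xi)(z-\zeta)$. By its minimality, $\int Q^2d\nu\le C\Delta v^4$. Also $Z\ge\sigma^2\ge cv^2$.

Let $a^+$ be the common mean of $\overline\nu^+$ and the measure of $r^+$. For $p=2,3$, divide $(z-\theta)^2(z-a^+)^p$ by $Q^2$. The quotient is bounded on $[0,1]$ by an absolute constant. The remainder has degree at most three, so it has the same integral under $\nu$ and $\overline\nu$. Hence the second and third central moments of the measure of $r^+$ differ from those of $\overline\nu^+$ by $O(\Delta v^2)$.

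The variance of $\overline\nu^+$ is of order $v^2$. Therefore $\cot u(r^+)=\cot u^++O(\Delta/v)$, and so
\[
u(r^+)=u^++O(\Delta v).
\]
By (\ref{eq:conc}), this proves (T2).

These estimates also show that $g$ and $\zeta$ change by factors $1+O(\Delta)$. Let $\omega^+$ be the measure (\ref{eq:omega}) of $r^+$. By (\ref{eq:model}),
\[
\omega^+=(1+O(\Delta))\Big(\frac{\theta-z}{\theta-\xi}\Big)^2\omega\ \ge\ 0.8\,\omega\qquad\text{on }[0,\theta/10].
\]
We claim that $\xi\le\theta/100$. If $u>\pi/2$, then $\theta\ge1/3$ and $\xi\le\eta$. If $u\le\pi/2$, then $\theta\ge cv^2$, while (\ref{eq:conc}) gives
\[
\xi\le\frac{\int z(1-z)^2d\nu}{\int(1-z)^2d\nu}\le C\sqrt\Delta\,v^2 .
\]
This proves the claim, and so $\omega([0,\theta/10])\ge0.9$. By the association inequality, $\int\lambda^{-1}d\omega^+\ge0.72\int\lambda^{-1}d\omega$. Hence (T3) holds.

(iv): We return to the original coordinate. By (ii), some reset occurs between steps $i+s$ and $i+4s$, and the run after it ends before step $j$. By (iii), that run ends because (T1) fails.

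One of its last two turns has $u\le\pi/2$ and $v\le2/(\ell\sqrt{\widehat\kappa})$. At this turn $\theta-\xi\le gv^2\le\zeta/\widehat\kappa$. Since $\gamma\le\eta$, we also have $\xi-\mu\le2\eta(\theta-\xi)$. By Lemma \ref{lem:basic}(i),
\[
\mu\le\zeta/\widehat\kappa\le\xi\le\mu+2\eta\,\zeta/\widehat\kappa .
\]
Together with $\zeta=(1+O(\eta))L$ and (i), this proves (iv).
\end{proof}

\subsection{The Total Gain and the Convergence Theorem}

The terms $O(\tau_k)$ in (\ref{eq:J}) can lower the potential. The next lemma shows that they are nearly paid for, even while $\widehat\kappa$ is far below $\kappa$. Put $\Gamma_k=\sum_{0\le p<k}\gamma_p$.

\begin{lemma}\label{lem:budget}
For all $k\ge0$,
\[
\tfrac12\Gamma_k-J_k\le\Lambda+C+C\ell_*^{-6}k/s_* .
\]
\end{lemma}

\begin{proof}
We sum (\ref{eq:J}) and bound the losses $C\tau_p$ at the turns $p<k$. We may charge them to the gains and to the nonnegative terms $-\ln\sin v$ at the resets. Call a turn {\it underestimated} if $\widehat\kappa_p<\kappa/8$.

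{\it Underestimated turns.} At every turn, (T1) gives $1/(\widehat\kappa v^2)\le\ell^2$. Hence
\begin{equation}\label{eq:tau}
\tau=\frac{\ell^{-19}}{\widehat\kappa v^2}\le\ell_0^{-17}\min\Big\{1,\frac1{\widehat\kappa v^2}\Big\}.
\end{equation}
Consider a turn with $\widehat\kappa\le\kappa/4$ at which $u\le\pi/2$ or $v\ge1$. We claim that
\begin{equation}\label{eq:gainlower}
\gamma\ge c\min\Big\{1,\frac1{\widehat\kappa v^2}\Big\}.
\end{equation}
If $\zeta\le L/2$, the second term of $\gamma$ is at least $\ln2$. Otherwise $\zeta/\widehat\kappa\ge2\mu$, so $\xi-\mu\ge\zeta/(2\widehat\kappa)$. Also $\theta-\xi\le gv^2\le\zeta v^2$. The first term of $\gamma$ is then at least $\ln(1+1/(2\widehat\kappa v^2))$. This proves the claim.

Let $p$ be an underestimated turn. If $u_p\le\pi/2$ or $v_p\ge1$, then (\ref{eq:tau}) and (\ref{eq:gainlower}) give $\tau_p\le C\ell_0^{-17}\gamma_p$. Otherwise $u_p>\pi/2$ and $v_p<1$, and there are three possibilities.
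\begin{itemize}
\item Step $p-1$ is a turn. Then $u_{p-1}\le\pi/2$ and $v_{p-1}\le2v_p$, while $\widehat\kappa_{p-1}\le2\widehat\kappa_p$ by (T3). Applying (\ref{eq:gainlower}) to that turn gives $\tau_p\le C\ell_0^{-17}\gamma_{p-1}$.
\item Step $p-1$ is a reset. Then its term $-\ln\sin v_p\ge-\ln\sin1$ exceeds the loss $C\tau_p$.
\item $p=0$. Then the loss is at most $1$.
\end{itemize}

{\it The other turns.} At these, $\tau\le C\ell_*^5/(s_*v)^2$ and $v\ge\ell_*^{11}/s_*$. Within a run the values of $v$ are spaced at least $0.9/s_*$ apart. So the total loss at these turns is at most $C\ell_*^{-6}$ per run. We use this bound directly for the run before the first reset.

Now consider a cycle containing such a turn, truncated after step $k-1$ if necessary. If its total gain is at least $\ell_*^{-5}$, the loss is at most $C/\ell_0$ times that gain. Otherwise Lemma \ref{lem:quiet} applies from the reset that opens the cycle. It covers the whole cycle, since by its part (ii) the run cannot last more than $2s$ steps. By part (i), $\widehat\kappa\ge\kappa/9$ throughout the run. By part (ii), the loss is then at most $C\ell_*^{-6}n/s_*$, where $n$ is the number of turns.

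Each $\gamma_p$ has been charged at most three times, with coefficients $O(1/\ell_0)$. These add up to at most $1/2$. The lemma now follows from $J_0\ge-\Lambda$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $H$ be symmetric PSD, and let $r_0\ne0$ lie in the range of $H$ and not be an eigenvector. Let $\kappa$ be the ratio of the extreme eigenvalues present in $r_0$, let $\Lambda$ be as in (\ref{eq:Jbound}), and put $\ell_*=\ell_0+\ln\kappa$. Let $r_k=G^{\circ k}(r_0)$.

\noindent (I) The norms $\Vert r_k\Vert$ decrease strictly, and for all $k\ge0$,
\[
\Vert r_k\Vert\le\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{(1-C\ln\ell_*/\ell_*)\,k\;-\;C\Lambda\sqrt\kappa\,\ell_*^{17}}\ \Vert r_0\Vert .
\]

\noindent (II) Given $\varepsilon\in(0,1)$, we have $\Vert r_k\Vert\le\varepsilon\Vert r_0\Vert$ as soon as
\[
k\ge\Big(1+C\frac{\ln\ell_*}{\ell_*}\Big)\frac{\sqrt\kappa}2\ln\frac1\varepsilon+C\Lambda\sqrt\kappa\,\ell_*^{17}.
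\]

\noindent (III) With $\ell^+=\ell_0+\ln\kappa^+$,
\[
\rho(G,H)\le\Big(\frac{\sqrt{\kappa^+}-1}{\sqrt{\kappa^+}+1}\Big)^{1-C\ln\ell^+/\ell^+}.
\]
\end{theorem}

\begin{proof}
Put $R=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge2/\sqrt\kappa$. Monotonicity is Lemma \ref{lem:basic}(iv). It gives (I) for $k\le4s_*$, so assume $k>4s_*$.

{\it Most steps lie in good cycles.} Call the cycle that starts at step $p$ {\it good} if $p\ge4s_*$ and the steps within distance $20s_*$ of $p$ have total gain at most $\ell_*^{-5}$.

If a step $j\ge6s_*$ is not in a good cycle, the steps within distance $22s_*$ of $j$ have total gain above $\ell_*^{-5}$. Sum this over $j<k$. Each gain is counted at most $45s_*$ times. Lemma \ref{lem:budget} and $J\le0$ then bound the number of steps $j<k$ outside good cycles by
\begin{equation}\label{eq:bad}
C\Lambda\ell_*^5s_*+Ck/\ell_* .
\end{equation}

{\it Good cycles are complete.} Let a good cycle start at $p$. By Lemma \ref{lem:basic}(iv), there is a reset $i-1$ with $p-4s_*\le i-1$ and $i\le p-s_*$. Lemma \ref{lem:quiet} applies with $j=\lfloor i+10s\rfloor$.

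By its part (iv), $\ell=\ell_*+O(1)$ and $0.9s_*\le s\le s_*$. So the cycle and the reset after it lie in $[i+s,j]$. By parts (ii) and (iii), the roots of its run form a sweep that continues until (T1) fails. The sweep thus ends at an angle $v_n\le2/(\ell\sqrt\kappa)$. The cycle has at most $(1+O(\beta))\pi s/2$ steps.

{\it Contraction in a good cycle.} A step with root $\theta=\mu+(L-\mu)z$ multiplies $r^{(\mu)}$ by
\[
1-\mu/\theta=e^{-\psi(z)},\qquad\psi(z)=\ln\Big(1+\frac1{(\kappa-1)z}\Big)>0 .
\]
Multiplying $z$ by $1+O(\beta)$ multiplies $\psi(z)$ by $1+O(\beta)$. Since $\sinh R=2\sqrt\kappa/(\kappa-1)$, we have
\[
\Psi(v):=\psi\Big(\sin^2\frac v2\Big)+\psi\Big(\cos^2\frac v2\Big)=\ln\Big(1+\frac{\sinh^2R}{\sin^2v}\Big),\qquad\int_0^{\pi/2}\Psi=\pi R .
\]
Pair the roots as in Lemma \ref{lem:sweep} and use (\ref{eq:density}). The sum of $\psi$ over the cycle is at least
\[
\big(1-O(1/\ell)\big)\frac s2\int_{v'}^{\pi/2-\beta}\Psi,\qquad v'=\frac3{\ell\sqrt\kappa}.
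\]

Since $\Psi$ decreases, the omitted interval near $\pi/2$ contributes $O(\beta R)$ to its integral. The interval $[0,v']$ contributes $O(R\ln\ell/\ell)$. To see this when $R\le1$, use $\Psi\le\ln(1+CR^2/v^2)$ and $v'\le2R/\ell$. When $R>1$, use $\Psi\le2R-2\ln\sin v$ and $v'\le3/\ell$. Hence the average of $\psi$ over a good cycle is at least
\begin{equation}\label{eq:avg}
(1-C\ln\ell_*/\ell_*)R .
\end{equation}

{\it From one component to the norm.} Let $p$ be the last reset before step $k$, so that $p\ge k-2s_*$. By (\ref{eq:J}),
\[
\frac{\Vert r_{p+1}^{(\mu)}\Vert^2}{\Vert r_{p+1}\Vert^2}\ge\nu_{p+1}(\{\mu\})\,\nu_{p+1}(\{L\})=\tfrac14e^{2J_{p+1}}\sin^2v_{p+1}\ge\tfrac14e^{2J_p}.
\]
Therefore
\[
\Vert r_k\Vert\le\Vert r_{p+1}\Vert\le2e^{-J_p}\,\Vert r_0\Vert\prod_{j\le p}(1-\mu/\theta_j).
\]
Every factor in the product lies in $(0,1)$, and we bound the product using (\ref{eq:bad}) and (\ref{eq:avg}). By Lemma \ref{lem:budget} and $R\ge2/\sqrt\kappa$,
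\[
\ln2-J_p\le CR\,(\Lambda\sqrt\kappa+k/\ell_*).
\]
This proves (I). Part (II) follows from (I) and $R\ge2/\sqrt\kappa$.

(III): An eigenvector is sent to zero in one step. For any other $r_0$, part (I) gives the asymptotic exponent $(1-C\ln\ell_*/\ell_*)R(\kappa)$, where $\kappa\le\kappa^+$. If $\kappa\ge\kappa^+/9$, then $\ell_*\ge\ell^+-3$ and $R(\kappa)\ge R(\kappa^+)$. Otherwise $R(\kappa)=2\operatorname{artanh}\kappa^{-1/2}\ge3R(\kappa^+)$, while $1-C\ln\ell_*/\ell_*\ge1/2$. The claim follows in both cases.
\end{proof}

\begin{remark}
The base in (I) cannot be lowered for any Krylov method. Given $k$, let $\nu_0$ have equal masses at the $k+1$ extremal points of the Chebyshev polynomial of degree $k$ on $[\mu,L]$, with the two end masses halved. That polynomial is orthogonal in $L^2(\nu_0)$ to all polynomials of lower degree. So the least residual attainable in $k$ steps has norm $\Vert r_0\Vert/\cosh kR\ge e^{-kR}\Vert r_0\Vert$. Here $\Lambda=2\ln2k$, which is negligible compared with $k$.
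\end{remark}

\begin{remark}
Suppose the direction of $r_0$ is uniformly distributed in the range of $H$, and let $p\in(0,1/2)$. With probability at least $1-p$, each of the two extreme components has squared norm at least $cp^2\Vert r_0\Vert^2/m$. In that event $\Lambda=O(\ln(m\kappa/p))$.
\end{remark}

\subsection{Application to General Linear Systems}\label{sec45}

\begin{corollary}
Let $A$ be any real matrix and $b$ any right-hand side. Let $x_*$ be the minimum-norm least-squares solution of $Ax=b$. Take $H=A^TA$, take $x_0$ in the range of $A^T$, and iterate
\[
r_k=A^T(b-Ax_k),\qquad x_{k+1}=x_k+r_k/\theta_k ,
\]
where $\theta_k$ is the root chosen by $G$ at $r_k$, stopping if $r_k=0$. Either $x_*$ is reached in at most one step, or Theorem \ref{thm:main} applies to the $r_k$ and $\Vert x_k-x_*\Vert\le\Vert r_k\Vert/\mu$.
\end{corollary}

\begin{proof}
The ranges of $A^T$ and $H$ coincide, and they contain $r_k$, $x_k$ and $x_*$. We have $r_{k+1}=G(r_k)$ and $r_k=H(x_*-x_k)$. Only eigenvalues that are at least $\mu$ are present in $r_k$.
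\end{proof}

For a consistent system one may instead take $H=AA^T$, $r=b-Ax$ and the update $x+A^Tr/\theta$, as in CTA. If in addition $A$ is PSD, one may take $H=A$ and the update $x+r/\theta$.

The moments $\phi_0,\dots,\phi_6$ are inner products of $r,Hr,H^2r,H^3r$. Evaluating $G$ from $r$ alone thus takes three products with $H$. Along an orbit one product per step suffices, because $H^jr_{k+1}=H^jr_k-H^{j+1}r_k/\theta_k$ for $j\le2$.

\section*{Final Remarks}

Theorems \ref{thm:barrier} and \ref{thm:main} determine what an iteration function in the sense of Definition \ref{def:if} can achieve in the worst case. If it is continuous and of bounded order, it needs a number of steps per digit that is linear in $\kappa^+$, and the CTA family is already the best choice. If it may branch, then order one and seven moments suffice to approach the CG factor from every starting point.

The result is theoretical. We have not computed $\ell_0$ or tried to reduce the power of the logarithm in the start-up term, and we make no claim about rounding errors. That term grows with $\Lambda$, so the iteration count at a fixed accuracy is not uniform over all initial residuals, although the convergence factor is. The comparison is with the worst-case bound of CG. On a clustered spectrum, CG can be much faster than that bound.

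Finally, $G$ is not itself a composition of members of the CTA family. We have not settled whether an adaptive choice among $F_1,\dots,F_t$, with $t$ bounded, can reach the order $\sqrt{\kappa^+}$ on every system.

\end{document}
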